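# The minimax risk for estimating a large covariance matrix with $k$-step monotone missing data

Claude

*Autonomous unpublished manuscript*

*We determine the asymptotic minimax Frobenius risk, including its constant, for estimating a normal covariance matrix from $k$-step monotone missing data. The number of steps is fixed, and all block dimensions and sample sizes grow proportionally. The parameter space prescribes positive limits for the explained and residual variances of the blocks, together with an upper bound on the eigenvalues which tends to infinity after the dimension. The lower bound holds for all estimators, and an adaptive linear shrinkage estimator attains it. In this sense the available-case estimator is minimax exactly when the fully observed block has asymptotically at least as many variables as observations. For $k=2$ the constant is given by a quadratic equation, which shows how far the variance terms in the risks of Hyodo, Shutoh, Seo and Pavlenko (2016) can be reduced.*

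**Key Words** Monotone missing data; High-dimensional estimation; Minimax lower bound; Shrinkage estimation.

**Mathematics Subject Classification** 62H12; 62C20.

## 1 Introduction

Incomplete observations carry information about the variables they lack, through the regression of those variables on the observed ones. For monotone missing data of fixed dimension, maximum likelihood extracts this information; see Anderson and Olkin (1985) and Kanda and Fujikoshi (1998). When the dimension is comparable with the sample size, the regression cannot be estimated consistently, and it is less clear how much can be gained.

Hyodo, Shutoh, Seo and Pavlenko (2016) studied this question for two steps. They applied the linear shrinkage of Ledoit and Wolf (2004) to two unbiased estimators of the covariance matrix $\Sigma$, one based on regression and one on available cases. The limiting risks have the form

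$$\frac{\alpha\beta}{\alpha+\beta}.\tag{1.1}$$

Here $\alpha$ is the dispersion of the eigenvalues of $\Sigma$. The variance term $\beta$, equal to $\beta_1$ or $\beta_2$ respectively, depends on $\Sigma$ only through the traces of $\Sigma$, $\Sigma_{11}$ and $\Sigma_{22\cdot1}$. They gave no lower bound.

Other regularized estimators for monotone data were proposed by Gramacy et al. (2007) and Liu and Palomar (2019). Minimax rates under missingness, up to constant or logarithmic factors, are given by Lounici (2014) and Cai and Zhang (2016) for covariance matrices, and by Risebrow and Berrett (2026) for regression. Sharp results are available for Stein's loss with more complete observations than variables (see Konno, 1995), and for regression with known design covariance (Dicker, 2016). We know of no sharp lower bound over all estimators for the present problem, even with two steps.

In this paper, we obtain such a bound for any fixed number of steps, in the normal model with proportionally growing blocks and positive explained and residual variances. We find a constant $\beta_*$ such that (1.1) is attainable with $\beta=\beta_*$, while no estimator can guarantee (1.1) with a smaller $\beta$ over all matrices with the given variances. As in Hyodo et al. (2016), no lower bound is imposed on the eigenvalues. The result does not exclude a smaller risk at a particular $\Sigma$ or a fixed $\alpha$.

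Several classical ideas enter the proofs. The estimator is a variant of Rao's (1971) quadratic estimation of variance components. The least favourable prior uses the triangular group, as in James and Stein (1961), and weights of the form used by Giri and Kiefer (1964) for the $T^2$ and $R^2$ tests. Its Bayes risk is bounded by a version of the van Trees inequality (Gill and Levit, 1995).

Section 2 introduces the sampling scheme and a family of unbiased estimators. Section 3 states the lower bound, the estimator attaining it, and the two-step formula. Section 4 evaluates that formula numerically, and Section 5 concludes. All proofs are in the Appendix.

## 2 Unbiased quadratic estimators under the $k$-step monotone missing data

Let $\mathbf x=(\mathbf x_1',\dots,\mathbf x_k')'$ follow $N_p(\boldsymbol\mu,\Sigma)$ with $\Sigma$ positive definite, where $\mathbf x_j$ has $p_j$ components. Block $j$ is observed on the first $m_j+1$ of $n+1$ independent individuals, where $n=m_1>\dots>m_k$.

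Helmert contrasts give an $n\times p$ matrix $X=(X_1,\dots,X_k)$ with independent $N_p(\mathbf 0,\Sigma)$ rows. We observe $\Pi_jX_j$, where $\Pi_j$ projects onto the first $m_j$ coordinates of $\mathbb R^n$. We write $\|A\|$ for the operator norm, $|A|^2=\operatorname{tr}AA'$, and $\|A\|_F^2=|A|^2/p$. We assume

**C1:** $k\ge2$ is fixed, $n\to\infty$, $p_j/n\to h_j\in(0,\infty)$, and $m_j/n\to\pi_j$ with $1=\pi_1>\dots>\pi_k>0$.

Put $c=\lim p/n$. Let $J$ be the first $j$ with $\pi_j\le h_1+\dots+h_j$, and let $J=k$ if there is none. Write $\bar a=\min(a,J)$. Successive regressions give

$$X_a=\sum_{j\le\bar a}Z_j\Theta_{ja},\qquad v_{ja}(\Sigma)=|\Theta_{ja}|^2/p .$$

The $Z_j$ are independent standard normal matrices. For $j<J$, $Z_j$ is the standardized residual of block $j$ given the earlier blocks. The matrix $Z_J$ collects the standardized residuals of all remaining blocks. For example, if $k=J=2$, then $v_{11}=\operatorname{tr}\Sigma_{11}/p$, $v_{12}=\operatorname{tr}\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}/p$ and $v_{22}=\operatorname{tr}\Sigma_{22\cdot1}/p$. Our second condition is

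**C2:** $v_{ja}(\Sigma)\to v_{ja}\in(0,\infty)$ for all $j\le\bar a$, and $\|\Sigma-(\operatorname{tr}\Sigma/p)I\|_F^2\to\alpha<\infty$.

Put $\sigma_a=\sum_jv_{ja}$ and $\sigma=\sum_a\sigma_a$.

For $j<J$, let $P_j$ project onto the vectors in the range of $\Pi_j$ that are orthogonal to the columns of $X_1,\dots,X_{j-1}$. Its rank is $d_j=m_j-p_1-\dots-p_{j-1}$, and $(d_j-p_j)/n$ has a positive limit. Let $H_j$ project onto the column space of $P_jX_j$. These projections are observable, and we denote their collection by $\mathcal D$. Define

$$\Gamma_j=I-P_j+\frac{d_j}{p_j}H_j,\qquad A_j=\frac{d_j(d_j-p_j)}{p_j}\qquad(j<J),\qquad\Gamma_J=I,$$

$$K_a=\sum_{j\le\bar a}v_{ja}\Gamma_j+\eta I,\qquad M_a=(\Pi_aK_a\Pi_a)^+ .$$

Here $^+$ is the Moore–Penrose inverse. The constant $\eta\ge0$ is needed only for the lower bound, and it is zero unless stated otherwise.

For $a\le b$, we estimate $\Sigma_{ab}$ by $X_a'LX_b/n$, where $L=\Pi_aL\Pi_b$ is a function of $\mathcal D$. Consider the constraints

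$$\operatorname{tr}(\Gamma_jL)/n=1,\qquad j\le\bar a,\tag{2.1}$$

and the quadratic form

$$Q_{ab}(L)=\frac1n\Big\{\operatorname{tr}(K_aLK_bL')-\sum_{j\le a,\ j<J}v_{ja}v_{jb}A_j\,\ell_j(L)^2\Big\},\qquad\ell_j(L)=\frac{\operatorname{tr}H_jL}{p_j}.$$

**Lemma 2.1.** *If (2.1) holds, then $\mathrm E[X_a'LX_b/n\mid\mathcal D]=\Sigma_{ab}$. Suppose that C1 and C2 hold, that $\|L\|$ is bounded by a constant, and that (2.1) holds up to $o_P(1)$. Then the bias tends to zero in $\|\cdot\|_F$, and*

$$\mathrm E\|X_a'LX_b/n-\Sigma_{ab}\|_F^2=c\,\mathrm E[Q_{ab}(L)]+o(1).$$

**Proof:** See Appendix A.2.

To minimize $Q_{ab}$, take

$$L=M_a\Lambda M_b,\qquad\Lambda=\sum_{j\le\bar a}\lambda_j\Gamma_j+\sum_{j\le a,\ j<J}\mu_jH_j,\tag{2.2}$$

and determine the coefficients from (2.1) and

$$\mu_j=v_{ja}v_{jb}(A_j/p_j)\,\ell_j(L).\tag{2.3}$$

This is a square linear system with at most $2k-1$ unknowns.

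**Lemma 2.2.** *Assume C1, and fix positive $v_{ja}$ and $\eta\ge0$. The coefficient matrix of (2.1)–(2.3) converges in probability to a nonrandom nonsingular matrix. A solution of the system minimizes $Q_{ab}$ subject to (2.1), and the minimum is $\sum_j\lambda_j$. This minimum converges in probability to a constant $V_{ab}>0$.*

**Proof:** See Appendix A.3.

## 3 The minimax risk for high-dimensional data with $k$-step monotone missing values

With $\eta=0$ and $V_{ba}=V_{ab}$, define

$$\beta_*=c\sum_{a,b=1}^kV_{ab}.$$

### 3.1 The lower bound for all estimators

Let $\mathcal S_p(v,T)$ consist of the positive definite $\Sigma$ with $\|\Sigma\|\le T$ and $|v_{ja}(\Sigma)-v_{ja}|\le p^{-1/4}$ for all $j\le\bar a$. Put

$$\mathcal R_p(v,T)=\inf_\Delta\ \sup_{\boldsymbol\mu,\ \Sigma\in\mathcal S_p(v,T)}\mathrm E\|\Delta-\Sigma\|_F^2,$$

where $\Delta$ ranges over all measurable functions of the original incomplete sample.

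**Proposition 3.1.** *Assume C1, and let all $v_{ja}$ be positive. For every $\varepsilon>0$ there is $T<\infty$ such that*

$$\liminf_{n\to\infty}\mathcal R_p(v,T)\ge\beta_*-\varepsilon .$$

*This remains true when $\boldsymbol\mu$ is known.*

**Proof:** See Appendix A.4.

The least favourable prior gives almost all the variance to a small fraction of the variables. The others serve as regressors, and a diffuse triangular transformation conceals their covariance.

### 3.2 A shrinkage estimator attaining the bound

For each $a$, estimate the $v_{ja}$ by solving

$$\sum_{j\le\bar a}\hat v_{ja}\operatorname{tr}(\Pi_a\Gamma_i\Pi_a\Gamma_j)=\frac1p\operatorname{tr}(X_a'\Pi_a\Gamma_i\Pi_aX_a),\qquad i\le\bar a.\tag{3.1}$$

Solve (2.1)–(2.3) with $\hat v$ in place of $v$, obtaining matrices $\hat L_{ab}$ and minima $\hat V_{ab}$. Let $\hat\Sigma$ be the symmetric matrix with blocks $X_a'\hat L_{ab}X_b/n$, and put $\hat\beta=(p/n)\sum_{a,b}\hat V_{ab}$.

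With $S=X'\Pi_kX/m_k$, estimate $\sigma$ and $\alpha$ as in Hyodo et al. (2016), truncating at zero:

$$\hat\sigma=\frac{\operatorname{tr}S}p,\qquad\hat\alpha=\Big[\frac{m_k^2\{\operatorname{tr}S^2-(\operatorname{tr}S)^2/m_k\}}{(m_k-1)(m_k+2)p}-\hat\sigma^2\Big]_+ .$$

Define $\hat\Sigma^*$ to be

$$\frac{\hat\beta}{\hat\alpha+\hat\beta}\,\hat\sigma I+\frac{\hat\alpha}{\hat\alpha+\hat\beta}\,\hat\Sigma,\tag{3.2}$$

scaled down if necessary so that $\|\hat\Sigma^*\|_F\le2\|S\|_F$. If one of the systems is singular or some $\hat v_{ja}\le0$, put $\hat\Sigma^*=S$.

**Proposition 3.2.** *Under C1 and C2,*

$$\limsup_{n\to\infty}\mathrm E\|\hat\Sigma^*-\Sigma\|_F^2\le\frac{\alpha\beta_*}{\alpha+\beta_*}.$$

*Consequently, under C1 and for positive $v_{ja}$,*

$$\lim_{T\to\infty}\liminf_{n\to\infty}\mathcal R_p(v,T)=\lim_{T\to\infty}\limsup_{n\to\infty}\mathcal R_p(v,T)=\beta_* .$$

**Proof:** See Appendix A.5.

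Suppose an estimator has limiting risk at most (1.1), for a fixed $\beta$, along every subsequence with bounded $\|\Sigma\|$ that satisfies C2 with the given $v$. Since (1.1) is at most $\beta$, Proposition 3.1 forces $\beta\ge\beta_*$. Thus $\beta_*$ is the best possible variance term.

### 3.3 Comparison with the earlier estimators

Let $k=2$, and write $h=h_1$, $\pi=\pi_2$ and $w=\lim\operatorname{tr}\Sigma_{22\cdot1}/p$. With $r_1=h/\pi$, the variance terms of Hyodo et al. (2016) have the limits

$$\beta_1=\frac c\pi\Big[\sigma^2-(1-\pi)\Big\{\Big(\sigma-\frac w{1-r_1}\Big)^2-\frac{2r_1^2(1-h)w^2}{(1-r_1)^3}\Big\}\Big]\qquad(r_1<1),$$

$$\beta_2=\frac c\pi\{\sigma^2-(1-\pi)(\sigma-\sigma_2)^2\}.$$

**Proposition 3.3.** *Assume C1 and C2 with $k=2$ and $h<1$. Put $\kappa=w+v_{12}/h$, and let $e$ be the unique positive root of*

$$e(\sigma_2-e)=\pi(\kappa-e)(e-w).\tag{3.3}$$

*Then $w<e<\sigma_2$ and*

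$$\beta_*=\frac c\pi\{\sigma^2-(1-\pi)(\sigma-e)^2\}.$$

*Moreover $\beta_*<\beta_2$, and $\beta_*<\beta_1$ whenever $r_1<1$.*

For general $k$, the available-case estimator has blocks $X_a'\Pi_bX_b/m_b$ for $a\le b$. By the Wishart moment formulas, its risk tends to $\beta_{\rm ac}=c\sum_{a,b}\sigma_a\sigma_b/\pi_{\max(a,b)}$. For $k=2$ this is $\beta_2$.

**Proposition 3.4.** *Under C1 and C2, $\beta_*=\beta_{\rm ac}$ if $h_1\ge1$, and $\beta_*<\beta_{\rm ac}$ if $h_1<1$.*

**Proof of Propositions 3.3 and 3.4:** See Appendix A.6.

In the two-step model, least squares regression breaks down when $p_1$ reaches the number of complete observations. A minimax gain from regression nevertheless persists until $p_1$ reaches the total number of observations.

## 4 Numerical results

Table 4.1 evaluates the formulas of Section 3.3; no simulation is involved. We take $\pi=0.2$, $\sigma_1=\sigma_2=0.5$ and $w=0.05$. Each entry is divided by the complete-case variance term $\beta_0=c\sigma^2/\pi$.

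Table 4.1: Limiting variance terms relative to $\beta_0$

| $r_1$ | 0.25 | 0.5 | 0.8 | 1 | 2 | 4 | 5 |
|---|---|---|---|---|---|---|---|
| $\beta_1/\beta_0$ | 0.304 | 0.359 | 0.819 | – | – | – | – |
| $\beta_2/\beta_0$ | 0.800 | 0.800 | 0.800 | 0.800 | 0.800 | 0.800 | 0.800 |
| $\beta_*/\beta_0$ | 0.302 | 0.341 | 0.414 | 0.474 | 0.672 | 0.780 | 0.800 |

At $r_1=0.8$, both earlier variance terms are nearly twice the optimum. The gap can be arbitrarily large. For $r_1=1$ and $w\to0$, equation (3.3) gives $e\to0$, so that

$$\frac{\beta_*}{\beta_2}\to\frac{\pi\sigma^2}{\sigma^2-(1-\pi)\sigma_1^2},$$

which tends to zero with $\pi$.

## 5 Conclusion

Under C1 and C2, $\beta_*$ is the smallest variance term that any estimator can guarantee in (1.1), and it is attained without knowledge of $v$. The matrices used in the lower bound have bounded eigenvalues, but they have large dispersion $\alpha$ and are very ill conditioned. We have not determined the minimax risk at a fixed $\alpha$ or under a bound on the condition number. Nonlinear shrinkage (Ledoit and Wolf, 2012) may give further gains there.

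## Appendix

### A.1 Preliminary results

For $j<J$ put $R_j=P_j-H_j$. The range of $P_{j+1}$ is the intersection of the ranges of $\Pi_{j+1}$ and $R_j$. Hence $P_{j+1}$ is a function of $H_1,\dots,H_j$, and

$$I=P_1\ge R_1\ge P_2\ge R_2\ge\cdots .$$

If $a<J$ and $\eta=0$, then $K_a$ vanishes on the range of $R_a\le\Pi_a$ and is at least $v_{aa}$ on its orthogonal complement. Otherwise $K_a$ is bounded below by a positive constant. In both cases the spectrum of $\Pi_aK_a\Pi_a$ lies in $\{0\}\cup[C^{-1},C]$ for a constant $C$, and its range does not depend on $v$. Thus $M_a$ is bounded and locally Lipschitz in $v$, uniformly in $n$.

**Lemma A.1.** *The law of $\mathcal D$ does not depend on $\Sigma$. Given $\mathcal D$, the $Z_j$ are independent and $Z_J$ is standard normal. For $j<J$, $Z_j$ is distributed as $(I-P_j)\tilde Z_j+O_jW_j$, where the columns of $O_j$ form an orthonormal basis of the range of $H_j$ and $\tilde Z_j$ is standard normal. The square matrix $W_j$ is independent of $\tilde Z_j$, its law is left and right orthogonally invariant, and $W_j'W_j$ is Wishart with scale $I$ and $d_j$ degrees of freedom.*

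**Proof.** We have $P_jX_j=P_jZ_j\Theta_{jj}$. Given $Z_1,\dots,Z_{j-1}$, the matrices $P_jZ_j$ and $(I-P_j)Z_j$ are independent and normal. Rotation invariance shows that $H_j$ is a uniformly distributed subprojection of $P_j$, and gives the stated law of $Z_j$ given $H_j$. These laws depend on the past only through $H_1,\dots,H_{j-1}$, so the joint law factorizes as claimed. $\square$

In particular, the columns of $Z_j$ satisfy $\mathrm E[z_sz_t'\mid\mathcal D]=\delta_{st}\Gamma_j$. Each column of $W_j$ is a $\chi_{d_j}$ variable times an independent uniform unit vector. It follows that $\operatorname{Var}(z_s'Lz_s\mid\mathcal D)=O(n)$ when $\|L\|$ is bounded.

**Lemma A.2.** *Under C1, the following hold.*

(i) *For every fixed product of the matrices $\Pi_a,P_j,H_j,M_a$, the trace divided by $n$ converges in probability to a constant.*

(ii) *For every nonzero $\lambda\in\mathbb R^J$, the limit of $|\Pi_k(\sum_j\lambda_j\Gamma_j)\Pi_k|^2/n$ is positive.*

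**Proof.** We use two known facts. First, a uniformly distributed projection with convergent relative rank is asymptotically free from an independent bounded family with convergent mixed moments (Collins and Śniady, 2006). In particular, all joint moments converge. Second, if $P,Q$ are free projections with normalized traces $x,y$, then the law of $PQP$ has mass $(x+y-1)_+$ at $1$ (Voiculescu et al., 1992).

(i) Suppose the assertion holds for the projections with index at most $j$. Their joint law is invariant under rotations of the first $m_j$ coordinates. We may therefore treat $\Pi_{j+1}$ as an independent uniform subprojection of $\Pi_j$. The first fact, applied to the compressions of the earlier products to the range of $\Pi_j$, adds $\Pi_{j+1}$ to the family.

If $j+1<J$, then $(\Pi_{j+1}R_j\Pi_{j+1})^l$ decreases to $P_{j+1}$ as $l\to\infty$. Since $d_{j+1}=m_{j+1}+\operatorname{rank}R_j-m_j$, the second fact gives

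$$\lim_{l\to\infty}\lim_{n\to\infty}\operatorname{tr}\{(\Pi_{j+1}R_j\Pi_{j+1})^l-P_{j+1}\}/n=0 .$$

This adds $P_{j+1}$. The first fact within the range of $P_{j+1}$ then adds $H_{j+1}$. Finally, $M_a$ is uniformly approximated by polynomials in $\Pi_aK_a\Pi_a$.

(ii) The case $J=1$ is trivial. Otherwise let $\Lambda=\sum_j\lambda_j\Gamma_j$, and let $i$ be the last index with $\lambda_i\ne0$. If $i<J$, then $H_i\Lambda H_i=\lambda_i(d_i/p_i)H_i$. If $i=J$, then $R_{J-1}\Lambda R_{J-1}=\lambda_JR_{J-1}$.

Hence, with $l=\min(i,J-1)$, the quantity $|\Pi_l\Lambda\Pi_l|^2/n$ is bounded away from zero. The law of $\Lambda$ is invariant under permutations of the first $m_l$ coordinates, so

$$\mathrm E|\Pi_k\Lambda\Pi_k|^2\ge\frac{m_k(m_k-1)}{m_l(m_l-1)}\,\mathrm E|\Pi_l\Lambda\Pi_l|^2 .$$

Part (i) and bounded convergence finish the proof. $\square$

**Lemma A.3.** *Let $\zeta$ be a standard normal vector independent of $\mathcal Z$. Let a scalar $\psi$, a vector $\mathcal O$ and a vector field $\mathcal V$ be functions of $(\zeta,\mathcal Z)$, smooth in $\zeta$ with derivatives of polynomial growth. Write a dot for differentiation along $\mathcal V$, and put $\delta(\mathcal V)=\zeta'\mathcal V-\operatorname{div}\mathcal V$.*

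(i) *If $\dot{\mathcal O}=0$ and $\psi,\dot\psi,\delta(\mathcal V)$ are square integrable, then every estimator $\hat\psi(\mathcal O,\mathcal Z)$ satisfies $\mathrm E(\hat\psi-\psi)^2\,\mathrm E[\delta(\mathcal V)^2]\ge(\mathrm E\dot\psi)^2$.*

(ii) *If $\mathcal V$ is a polynomial of degree at most two in $\zeta$, then $\mathrm E[\delta(\mathcal V)^2]\le3\,\mathrm E|\mathcal V|^2$.*

**Proof.** Integration by parts gives $\mathrm E[\delta(\mathcal V)\Phi\mid\mathcal Z]=\mathrm E[\dot\Phi\mid\mathcal Z]$. Taking for $\Phi$ smooth compactly supported functions of $\mathcal O$ shows that $\mathrm E[\delta(\mathcal V)\mid\mathcal O,\mathcal Z]=0$. Thus $\mathrm E[(\psi-\hat\psi)\delta(\mathcal V)]=\mathrm E\dot\psi$ whenever the risk is finite, and the Cauchy–Schwarz inequality gives (i).

Integrating by parts twice gives $\mathrm E[\delta(\mathcal V)^2]=\mathrm E|\mathcal V|^2+\mathrm E\operatorname{tr}\{(\nabla\mathcal V)^2\}$. For degree at most two, the Hermite expansion gives $\mathrm E|\nabla\mathcal V|^2\le2\,\mathrm E|\mathcal V|^2$. This proves (ii). $\square$

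### A.2 Proof of Lemma 2.1

Expectations in this proof are conditional on $\mathcal D$ until the last sentence. Put $\epsilon_j=\operatorname{tr}(\Gamma_jL)/n-1$. The estimation error is $\sum_{i,j}\Delta_{ij}$, where

$$\Delta_{ij}=\Theta_{ia}'(Z_i'LZ_j/n-\delta_{ij}I)\Theta_{jb}.$$

By Lemma A.1, its mean is $\sum_j\epsilon_j\Theta_{ja}'\Theta_{jb}$. By Hölder's inequality for Schatten norms, the trace of a product of four $\Theta$ blocks is at most $\operatorname{tr}\Sigma^2=O(p)$ in absolute value. This proves the assertions on the bias.

For $i\ne j$,

$$\mathrm E|\Delta_{ij}|^2=n^{-2}|\Theta_{ia}|^2|\Theta_{jb}|^2\operatorname{tr}(\Gamma_iL\Gamma_jL').$$

By sign symmetry, the only cross terms with nonzero mean pair $\Delta_{ij}$ with $\Delta_{ji}$, or $\Delta_{ii}$ with $\Delta_{jj}$. Each is a trace of four $\Theta$ blocks, multiplied respectively by $n^{-2}\operatorname{tr}(\Gamma_iL\Gamma_jL)=O(1/n)$ or by $\epsilon_i\epsilon_j$.

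The law of $B=Z_j'LZ_j/n-I$ is invariant under orthogonal conjugation. Hence

$$\mathrm E[B_{st}B_{s't'}]=\gamma_0\delta_{st}\delta_{s't'}+\gamma_1\delta_{ss'}\delta_{tt'}+\gamma_2\delta_{st'}\delta_{ts'},$$

where $|\gamma_2|\le\gamma_1=\mathrm E(z_1'Lz_2)^2/n^2=O(1/n)$ and $|\gamma_0|\le\mathrm E B_{11}^2=\epsilon_j^2+O(1/n)$. Therefore

$$\mathrm E|\Delta_{jj}|^2=\gamma_1|\Theta_{ja}|^2|\Theta_{jb}|^2+O(1+p\epsilon_j^2).$$

For $j=J$ we have $n^2\gamma_1=|L|^2$. For $j<J$, let $w_1,w_2$ be two columns of $W_j$ and put $F=O_j'LO_j$. Left invariance gives

$$\mathrm E(w_1'Fw_2)^2=x|F|^2+y\{(\operatorname{tr}F)^2+\operatorname{tr}F^2\}.$$

The identities $\mathrm E|w_1|^2|w_2|^2=d_j^2$ and $\mathrm E(w_1'w_2)^2=d_j$ yield

$$xp_j^2+2yp_j=d_j^2,\qquad xp_j+y(p_j^2+p_j)=d_j .$$

Thus $y=-A_j/(p_j^2+p_j-2)$, and $\mathrm E(w_1'Fw_2)^2=(d_j/p_j)^2|F|^2-A_j\ell_j(L)^2+O(1)$.

The other three parts of $z_1'Lz_2$ contain independent centered normal factors. All four parts are uncorrelated, so

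$$n^2\gamma_1=\operatorname{tr}(\Gamma_jL\Gamma_jL')-A_j\ell_j(L)^2+O(1).$$

Summing, dividing by $p$ and averaging over $\mathcal D$ proves the lemma. $\square$

### A.3 Proof of Lemma 2.2

For $j<J$,

$$\operatorname{tr}(\Gamma_jL\Gamma_jL')\ge(d_j/p_j)^2|H_jLH_j|^2\ge(d_j^2/p_j)\ell_j(L)^2,$$

and hence

$$A_j\ell_j(L)^2\le(1-p_j/d_j)\operatorname{tr}(\Gamma_jL\Gamma_jL').\tag{A.1}$$

On expanding $K_a$ and $K_b$, all terms of $\operatorname{tr}(K_aLK_bL')$ are nonnegative. Thus there is $c_0>0$ with

$$Q_{ab}(L)\ge c_0\operatorname{tr}(K_aLK_bL')/n.\tag{A.2}$$

For $L$ of the form (2.2), we have

$$\Pi_aK_aLK_b\Pi_b=\Pi_a\Lambda\Pi_b.\tag{A.3}$$

Indeed, $\Pi_aK_aM_a$ equals $\Pi_a$ or $\Pi_a-R_a$, and in the second case $R_a\Lambda=0$. The same argument applies on the right, since $R_b\le R_a$ when $b<J$.

If (2.3) also holds, the bilinear form associated with $Q_{ab}$ satisfies

$$Q_{ab}(L,L_1)=\sum_j\lambda_j\operatorname{tr}(\Gamma_jL_1)/n\qquad\text{for all }L_1=\Pi_aL_1\Pi_b.\tag{A.4}$$

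Since $Q_{ab}\ge0$, a solution of the system is a minimizer, with value $\sum_j\lambda_j$.

The coefficients of the system converge by Lemma A.2(i). Let $(\lambda,\mu)$ solve the homogeneous limiting system, and form $L$ by (2.2). The calculation giving (A.4) shows that $Q_{ab}(L)\to0$. By (A.2) and (A.3), $|\Pi_a\Lambda\Pi_b|^2/n\to0$, and so $|L|^2/n\to0$. Now (2.3) gives $\mu=0$, and Lemma A.2(ii) gives $\lambda=0$.

The limiting system is therefore nonsingular, and the solutions converge. If $V_{ab}$ were zero, the same argument would give $|L|^2/n\to0$, contrary to (2.1). $\square$

### A.4 Proof of Proposition 3.1

Take $\boldsymbol\mu=\mathbf 0$ to be known. Replacing $m_j+1$ by $m_j$ changes no limit, so we may suppose that the data are the matrices $\Pi_aX_a$.

**Step 1: auxiliary constants.** Fix $0<\eta<\min v_{ja}$ and put $\tilde v_{ja}=v_{ja}-\eta\mathbf 1\{j=\bar a\}$. Let $\tau>0$ be small and $r=\lfloor\tau^4n\rfloor$. In block $j$, call $r$ variables *large* and the other $q_j=p_j-r$ variables *small*. Constants $C$ below may depend on $\eta$, but not on $\tau$ or $n$.

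Let $Z$ be a standard normal matrix with $n$ rows. Divide its columns $z_i$ into consecutive groups $\mathcal I_1,\dots,\mathcal I_J$ of sizes $q_1,\dots,q_{J-1},n$. Throughout this proof, form $P_j,H_j,\Gamma_j,d_j,A_j$ from these groups, with $q_j$ in place of $p_j$ and the same $J$. Form $K_a$, $M_a$ and $Q_{ab}$ using $(\tilde v,\eta)$.

Lemma 2.2 still applies, since the only property of $J$ used in its proof is $\lim(d_j-p_j)/n>0$ for $j<J$. For each $a\le b$, let $\lambda_j$, $\ell_j$ and $\tilde V_{ab}=\sum_j\lambda_j$ denote the limiting coefficients, the limits of $\ell_j(L)$, and the limiting minimum.

Deleting $r$ columns per block changes each projection by a matrix of rank $O(r)$. It changes each $M_a$ by a bounded matrix of rank $O(r)$ plus a matrix of norm $O(\tau^4)$. The limiting system therefore changes by $O(\tau^4)$, and its solution is continuous at $\tau=0$. By (A.1), the coefficient of each $v_{ia}v_{jb}$ in $Q_{ab}$ is nonnegative, and adding $\eta I$ only increases $Q_{ab}$. Hence

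$$\lim_{\tau\to0}\tilde V_{ab}\ge(1-\eta/\min v_{ja})^2\,V_{ab}.\tag{A.5}$$

**Step 2: weights.** Let $i$ be the $\iota$-th element of $\mathcal I_j$, where $j<J$. Let $P^{(i)}$ project onto the vectors in the range of $\Pi_j$ orthogonal to $z_1,\dots,z_{i-1}$. Write $P^{(i)}z_i=\rho_iu_i$ with $\rho_i>0$ and $|u_i|=1$. The $u_i$ are orthonormal, $H_j=\sum_{i\in\mathcal I_j}u_iu_i'$, and $\rho_i^2$ is $\chi^2$ with $\bar\rho_i^2=d_j-\iota+1$ degrees of freedom. For $i\in\mathcal I_J$, set $P^{(i)}$, $u_i$, $\rho_i$ and $\bar\rho_i$ equal to zero.

Let $Z^\circ$ and $\bar Z$ have columns $\rho_iu_i$ and $\bar\rho_iu_i$. For a vector $f=(f_i)$, define

$$\mathcal N(f)=\sum_if_i(I-P^{(i)}),\qquad\mathcal G(f)=\bar Z\operatorname{diag}(f)\bar Z'+\mathcal N(f).$$

Suppose $f$ is supported on $\mathcal I_j$ with $j<J$. Index it by $\iota$, and let $\bar f_\iota=\sum_{\iota'>\iota}f_{\iota'}$. Then

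$$\mathcal G(f)=\bar f_0(I-P_j)+\sum_\iota\{(d_j-\iota+1)\bar f_{\iota-1}-(d_j-\iota)\bar f_\iota\}u_\iota u_\iota'.$$

Given bounded numbers $y_\iota$, choose $\bar f_\iota=(d_j-\iota)^{-1}\sum_{\iota'>\iota}y_{\iota'}$. Then $f_\iota=O(1/n)$ and

$$\mathcal G(f)=\bar f_0(I-P_j)+\sum_\iota y_\iota u_\iota u_\iota',\qquad\bar f_0=\sum_\iota y_\iota/d_j.\tag{A.6}$$

For $y_\iota=d_j/q_j$ this gives the positive weights

$$\omega_i=\frac{A_j}{(d_j-\iota)(d_j-\iota+1)} .$$

Put $\omega_i=1/n$ on $\mathcal I_J$. All $\omega_i$ are of exact order $1/n$. The restriction of $\omega$ to $\mathcal I_j$ sums to one, and $\mathcal G$ maps it to $\Gamma_j$.

Fix $a\le b$. For $i\in\mathcal I_j$ with $j\le a$ and $j<J$, put

$$y_i=\ell_j\tilde v_{ja}\tilde v_{jb}(\bar\rho_i^2\omega_i)^2,$$

and let $\mu_j$ be the average of the $y_i$ over $\mathcal I_j$. Put $y_i=0$ for all other $i$. Since $\sum_{\mathcal I_j}(\bar\rho_i^2\omega_i)^2=A_j+O(1)$, the $\mu_j$ tend to the values given by the limiting system.

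Define $\Lambda$ and $L$ by (2.2) with these nonrandom coefficients. Then $\|L\|\le C$, and in probability

$$\operatorname{tr}(\Gamma_jL)/n\to1\quad(j\le\bar a),\qquad u_i'Lu_i\to\ell_j\quad(i\in\mathcal I_j,\ j\le a,\ j<J).\tag{A.7}$$

The second convergence is uniform in $i$, because, given $\mathcal D$, each $u_i$ is uniform on the unit sphere in the range of $H_j$.

Apply (A.6) to the numbers $\mu_j-y_i$, which sum to zero, and add $\lambda_j\omega_i$ on each $\mathcal I_j$ with $j\le\bar a$. This gives a nonrandom vector $f=f^{ab}$, supported on these groups, with

$$|f_i|\le C/n,\qquad\sum_if_i=\tilde V_{ab},\qquad\mathcal G(f)=\Lambda-\sum_iy_iu_iu_i'.\tag{A.8}$$

**Step 3: the prior.** Number the large variables $1,\dots,kr$ in block order. For a large variable $t$ in block $b$ and $i\in\mathcal I_j$, put $D_{it}=\tilde v_{jb}\omega_i$ if $j\le\bar b$, and $D_{it}=0$ otherwise. For $s<t$ in blocks $a\le b$, put $\varphi_i^{st}=f_i^{ab}/\sqrt{D_{is}D_{it}}$, with $0/0=0$. These numbers are bounded, and they depend on $s,t$ only through $a,b$.

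With independent standard normal variables $g_{it}$ and $\xi_{st}$, define

$$\theta_{it}=\frac{\sqrt{D_{it}}}{\gamma_{it}}\Big(g_{it}+\frac1{\tau\sqrt n}\sum_{s<t}\xi_{st}\varphi_i^{st}g_{is}\Big).$$

The constants $\gamma_{it}=1+O(\tau^2)$ are chosen so that $\mathrm E\theta_{it}^2=D_{it}$. Let $Y=Z\theta+\sqrt\eta\,\tilde Z$, where $\tilde Z$ is another standard normal matrix. The columns of $X$ are defined as follows.

- The large variables are the columns of $\sqrt{p/r}\,Y$.
- The small variables in blocks $1,\dots,J-1$ are the columns of $\epsilon_nZ_{<J}U$. Here $Z_{<J}$ consists of the first $J-1$ groups, and $U$ is an independent random unit upper triangular matrix. Its compactly supported law is chosen in Step 4.
- The remaining small variables are independent $N(0,\epsilon_n^2)$ noise.

Choose $\epsilon_n>0$ so that the total variance of the small variables is always at most one. Given $(\theta,U)$, this is a normal model with a positive definite $\Sigma$.

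Write $x\lesssim y$ if, for each fixed $m$, $(\mathrm E|x|^m)^{1/m}\le C_my$ for all large $n$, uniformly in the indices involved. Let $\theta^0=(\sqrt{D_{it}}g_{it})$. Let $\theta_i$ be the $i$-th row of $\theta$ written as a column, and let $D_{i\cdot}=\operatorname{diag}_t(D_{it})$.

Each block of the array $(\xi_{st}/\tau\sqrt n)$ has norm $\lesssim\tau$. Given $\xi$, the rows of $\theta-\theta^0$ are therefore independent centered normal vectors with covariances at most $x^2I/n$, for a function $x$ of $\xi$ with $x\lesssim\tau$. The usual norm bound for normal matrices gives the first two estimates in

$$\|\theta-\theta^0\|\lesssim\tau,\qquad\|\theta\|\lesssim1,\qquad\Big\|\sum_{i\in\mathcal A}(\theta_i\theta_i'-D_{i\cdot})\Big\|\lesssim\tau.\tag{A.9}$$

Here $\mathcal A$ is any index set. For the third estimate, Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^{kr}$ gives the bound $\sqrt{r/n}\le\tau^2$ with $\theta^0$ in place of $\theta$. The first two estimates control the replacement.

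For $j<J$, the variables in blocks $1,\dots,j$ are an invertible linear transformation of the first $j$ groups of $Z$ and the columns of $\tilde Z$ belonging to these blocks. Hence

$$v_{jb}(\Sigma)=\frac1r\sum_{t\text{ in block }b}\ \sum_{i\in\mathcal I_j}\theta_{it}^2+\eta\mathbf 1\{j=\bar b\}+O(1/p).$$

Each inner sum has mean $\tilde v_{jb}$, and conditioning on $\xi$ shows that its variance is $O(1/n)$. Also $\|\theta\|\le C$ with probability tending to one, by the tail bounds for the normal matrices above. Thus $\Sigma\in\mathcal S_p(v,T)$ with probability tending to one, for $T=C\tau^{-4}$.

By projection we may assume $\|\Delta\|_F\le T$. We retain only the loss on off-diagonal entries between large variables. By (A.9), this loss has a second moment bounded in $n$. Its Bayes risk is consequently at most $\mathcal R_p(v,T)+o(1)$.

**Step 4: removing the small variables.** For $i\in\mathcal I_j$ with $j<J$, the vector $\Pi_jz_i-\rho_iu_i$ lies in the span of the $\Pi_jz_l$ with $l<i$. By induction and monotonicity of the pattern, it lies in the span of the $\Pi_ju_l$ with $l<i$.

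Thus the observed entries of $Z_{<J}$ agree with those of $Z^\circ_{<J}U_0$, for a unit upper triangular $U_0=U_0(Z)$. By monotonicity again, the observed entries of $Z_{<J}U$ agree with those of $Z^\circ_{<J}U_0U$.

The unit triangular group is nilpotent, hence amenable. It therefore carries a sequence of compactly supported laws along which the total variation distance between $U_0U$ and $U$ tends to zero for every fixed $U_0$ (see Bondar and Milnes, 1981). For each $n$, dominated convergence lets us choose the law so that $(\theta,Y,Z,U_0U)$ and $(\theta,Y,Z,U)$ are within $1/n$ in total variation.

This replacement changes the retained risk by $o(1)$, and afterwards $U$ is only independent randomization. It is therefore enough to consider estimators based on $Z^\circ$ and the observed entries of $Y$.

The projections $P^{(i)}$ decrease with $i$, and each is a function of the earlier $u_l$. As in Lemma A.1, given $Z^\circ$ the vectors $z_i-\rho_iu_i$ are independent $N(\mathbf 0,I-P^{(i)})$. Choose an orthonormal basis $b_1,\dots,b_n$, depending only on $Z^\circ$, that diagonalizes all $P^{(i)}$. Put

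$$\mathcal A_l=\{i:P^{(i)}b_l=0\},\qquad\Omega_l=\Big(\eta I+\sum_{i\in\mathcal A_l}\theta_i\theta_i'\Big)^{1/2}.$$

We can then represent $Y$ as

$$Y=Z^\circ\theta+\sum_lb_l(\Omega_l\tilde g_l)',\tag{A.10}$$

where $\tilde g_l\in\mathbb R^{kr}$, and $\zeta=(\xi,g,\tilde g)$ is standard normal and independent of $Z^\circ$. From now on we use the basis $(b_l)$ in $\mathbb R^n$.

**Step 5: a least favourable direction.** Fix large variables $s<t$ in blocks $a\le b$, and put $\psi=\sum_i\theta_{is}\theta_{it}$. The corresponding entry of $\Sigma$ is $(p/r)\psi$. We shall prove that every estimator based on $Z^\circ$ and the observed entries of $Y$ satisfies

$$n\,\mathrm E(\hat\psi-\psi)^2\ge\tilde V_{ab}-C\tau\tag{A.11}$$

for all large $n$, uniformly in $s,t$.

Let $\zeta_s$ be the vector obtained by stacking $(g_{is})_i$ and $(\tilde g_{ls})_l$. Put

$$\Psi_s=\eta I+\mathcal N(D_{\cdot s}),\qquad C_s=\big(\bar Z\operatorname{diag}(D_{\cdot s})^{1/2},\ \Psi_s^{1/2}\big),$$

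and define $\zeta_t,\Psi_t,C_t$ likewise. By Step 2, $C_sC_s'=K_a$ and $C_tC_t'=K_b$.

With the diagonal matrix $N=\mathcal N(f)(\Psi_s^{1/2}+\Psi_t^{1/2})^{-1}$, define

$$F_s=\operatorname{diag}(0,\ \Psi_s^{-1/2}N),\qquad F_t=\operatorname{diag}(\varphi^{st},\ \Psi_t^{-1/2}N),$$

$$B=C_s'LC_t-\operatorname{diag}\big((\ell_j\bar\rho_i^2\sqrt{D_{is}D_{it}})_i,\ 0\big),\qquad G=F_s+F_t-B.$$

In $B$, the index $j$ is the group of $i$, and the entry is zero unless $j\le a$ and $j<J$. All these matrices have bounded norm.

Direct multiplication gives

$$C_s(F_s+F_t)C_t'=\mathcal G(f),\qquad C_sBC_t'=K_aLK_b-\sum_iy_iu_iu_i'.$$

By (A.3) and (A.8), $\Pi_aC_sGC_t'\Pi_b=0$. Let $\mathcal P=C_s'M_aC_s$, which is the projection onto the row space of $\Pi_aC_s$. Put $G_s=(I-\mathcal P)G$ and $G_t=G'\mathcal P$. Then

$$\Pi_aC_sG_s=0,\qquad\Pi_bC_tG_t=0,\qquad G_s+G_t'=G.\tag{A.12}$$

Define a vector field $\mathcal V_0$ by

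$$\dot\xi_{st}=\tau\sqrt n,\qquad\dot\zeta_s=(G_s-F_s)\zeta_t,\qquad\dot\zeta_t=(G_t-F_t)\zeta_s,$$

with all other coordinates fixed. Its divergence is zero, and

$$\delta(\mathcal V_0)=\tau\sqrt n\,\xi_{st}-\zeta_s'B\zeta_t .$$

By (A.3), $|C_s'LC_t|^2=\operatorname{tr}\Lambda L$. Using (A.7), we obtain

$$|B|^2=\operatorname{tr}\Lambda L-2\sum_iy_iu_i'Lu_i+\sum_j\ell_j\mu_jq_j=n\sum_j\lambda_j+o_P(n).$$

Since $|B|^2/n$ is bounded,

$$\mathrm E[\delta(\mathcal V_0)^2]=n\{\tilde V_{ab}+\tau^2+o(1)\}.\tag{A.13}$$

**Step 6: the motion of $\psi$ and $Y$.** Let $\dot\theta^0$ be the matrix whose columns $s$ and $t$ have entries $\sqrt{D_{is}}(G_s\zeta_t)_i$ and $\sqrt{D_{it}}(G_t\zeta_s)_i$, and whose other columns are zero. Differentiate the definition of $\theta$ along $\mathcal V_0$. The term from $\dot\xi_{st}$ cancels the term from $F_t$. The remaining terms contain a factor $\gamma_{it}^{-1}-1$ or a block of $(\xi_{st}/\tau\sqrt n)$, so

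$$|\dot\theta-\dot\theta^0|\lesssim\tau,\qquad|\dot\theta^0|\lesssim1.\tag{A.14}$$

Let $E_{st}$ be the matrix with ones in positions $(s,t)$ and $(t,s)$ and zeros elsewhere. We claim that, for every index set $\mathcal A$,

$$\Big|\sum_{i\in\mathcal A}(\dot\theta_i\theta_i'+\theta_i\dot\theta_i')-\Big(\sum_{i\in\mathcal A}f_i\Big)E_{st}\Big|\lesssim\tau.\tag{A.15}$$

By (A.9) and (A.14), we may replace $(\theta,\dot\theta)$ by $(\theta^0,\dot\theta^0)$. The first sum then has $O(r)$ nonzero entries. Given $Z^\circ$, each entry is a quadratic form in $O(n)$ standard normal variables whose matrix has norm $O(1/n)$. The deviation of the sum from its conditional mean is therefore $\lesssim\sqrt{r/n}\le\tau^2$ in the norm $|\cdot|$.

By (A.12), that conditional mean is $E_{st}$ times

$$\sum_{i\in\mathcal A}\sqrt{D_{is}D_{it}}\,G_{ii}=\sum_{i\in\mathcal A}\{f_i-\bar\rho_i^2D_{is}D_{it}(u_i'Lu_i-\ell_j)\}.$$

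Since $\bar\rho_i^2D_{is}D_{it}=O(1/n)$, (A.7) proves (A.15). Taking all indices in $\mathcal A$ gives

$$|\mathrm E\dot\psi-\tilde V_{ab}|\le C\tau.\tag{A.16}$$

Put $\bar\Omega_l=(\eta I+\sum_{\mathcal A_l}D_{i\cdot})^{1/2}$. Both $\Omega_l$ and $\bar\Omega_l$ are at least $\sqrt\eta I$, so (A.9) gives $\|\Omega_l-\bar\Omega_l\|\lesssim\tau$. We also have the two Sylvester equations

$$\Omega_l\dot\Omega_l+\dot\Omega_l\Omega_l=\sum_{\mathcal A_l}(\dot\theta_i\theta_i'+\theta_i\dot\theta_i'),\qquad N_{ll}(\bar\Omega_lE_{st}+E_{st}\bar\Omega_l)=\Big(\sum_{\mathcal A_l}f_i\Big)E_{st}.$$

The inverse of $A\mapsto\Omega_lA+A\Omega_l$ has norm at most $1/(2\sqrt\eta)$ with respect to $|\cdot|$. Hence (A.15) gives $|\dot\Omega_l-N_{ll}E_{st}|\lesssim\tau$.

It follows that $|(\dot\Omega_l-N_{ll}E_{st})\tilde g_l|\lesssim\tau$. For coordinates $s$ and $t$ of $\tilde g_l$, this is Hölder's inequality. The other coordinates are independent of $\dot\Omega_l$ and $N_{ll}$, so their contribution is controlled by the norm $|\cdot|$ just bounded.

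Now differentiate (A.10), and replace $Z^\circ,\dot\theta,\Omega_l,\dot\Omega_l$ by $\bar Z,\dot\theta^0,\bar\Omega_l,N_{ll}E_{st}$. Call the result $\dot Y^0$. The terms containing $N$ cancel. Its columns $s$ and $t$ are $C_sG_s\zeta_t$ and $C_tG_t\zeta_s$, and its other columns vanish. By (A.12), every observed entry of $\dot Y^0$ is zero.

We have $\|\bar Z\|\le\sqrt n$, $\|Z^\circ-\bar Z\|=\max_i|\rho_i-\bar\rho_i|\lesssim\sqrt{\log n}$, and $|\dot{\tilde g}_l|\lesssim1$. Together with the preceding bounds, these give

$$\mathrm E|\dot Y-\dot Y^0|^2\le C\tau^2n.\tag{A.17}$$

**Step 7: correction and conclusion.** Let $\mathcal V_1$ move only $\tilde g$, with velocity $-\Omega_l^{-1}(\dot Y-\dot Y^0)'b_l$ for $\tilde g_l$. Given $(Z^\circ,\xi,g)$, this field is a polynomial of degree at most two in $\tilde g$. Lemma A.3(ii) and (A.17) give $\mathrm E[\delta(\mathcal V_1)^2]\le C\tau^2n$.

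Along $\mathcal V=\mathcal V_0+\mathcal V_1$, the derivative of $Y$ is exactly $\dot Y^0$, so the observations do not move. The derivative of $\psi$ is unchanged. By (A.13),

$$\mathrm E[\delta(\mathcal V)^2]\le n(\tilde V_{ab}+C\tau).$$

Lemma A.3(i) and (A.16) now prove (A.11).

Each ordered pair of blocks contains $r^2(1+o(1))$ off-diagonal entries between large variables. Multiply (A.11) by $(p/r)^2/(np)$ and sum over these entries to get

$$\liminf_n\mathcal R_p(v,T)\ge c\sum_{a,b}\tilde V_{ab}-C\tau .$$

By (A.5), the right side exceeds $\beta_*-\varepsilon$ if first $\eta$ and then $\tau$ are chosen small enough. $\square$

### A.5 Proof of Proposition 3.2

By the right invariance in Lemma A.1, a column $x$ of $X_a$ is conditionally distributed as $\sum_js_jz_j$, with one column $z_j$ from each $Z_j$. Here $\sum_js_j^2$ is the variance of the corresponding variable. For bounded $L=L(\mathcal D)$, the conditional standard deviation of $x'Lx/n$ is thus $O(n^{-1/2}\sum_js_j^2)$.

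Divide (3.1) by $n$. By the triangle inequality, its right side is within $O_P(n^{-1/2})$ of its conditional mean

$$\sum_jv_{ja}(\Sigma)\operatorname{tr}(\Pi_a\Gamma_i\Pi_a\Gamma_j)/n .$$

The coefficient matrix has a positive definite limit by Lemma A.2. Hence $\hat v\to v$ in probability.

Let $L_{ab}$ be (2.2) with the limiting coefficients, and let $\tilde\Sigma$ have blocks $X_a'L_{ab}X_b/n$. Lemma 2.2 and the Lipschitz property of $M_a$ give $\|\hat L_{ab}-L_{ab}\|\to0$ and $\hat\beta\to\beta_*$ in probability. The exceptional case in the definition of $\hat\Sigma^*$ has probability tending to zero. Moreover,

$$|X_a'(\hat L_{ab}-L_{ab})X_b|\le\|\hat L_{ab}-L_{ab}\|\,|X_a'X_a|^{1/2}|X_b'X_b|^{1/2}=o_P(n\sqrt p),$$

so $\|\hat\Sigma-\tilde\Sigma\|_F\to0$ in probability.

The first term in $\hat\alpha$ is the minimum variance unbiased estimator of $\operatorname{tr}\Sigma^2/p$ from the complete rows. Its variance is at most that of the average of $(x'y)^2/p$ over disjoint pairs $x,y$ of these rows, which is $O(1/n)$. Also $\operatorname{Var}\hat\sigma\to0$. Thus $\hat\sigma$ and $\hat\alpha$ are consistent.

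Put $\varrho=\alpha/(\alpha+\beta_*)$. The matrix (3.2) is within $o_P(1)$ of $\Sigma^\circ=\varrho\tilde\Sigma+(1-\varrho)\sigma I$. By Lemma 2.1,

$$\mathrm E\|\Sigma^\circ-\Sigma\|_F^2\to\varrho^2\beta_*+(1-\varrho)^2\alpha=\frac{\alpha\beta_*}{\alpha+\beta_*}.$$

Chebyshev's inequality for $\operatorname{tr}S\Sigma$ shows that $\|\Sigma\|_F\le2\|S\|_F$ with probability at least $1-8/m_k$. On this event the final rescaling is a projection onto a ball containing $\Sigma$, and cannot increase the loss. Therefore

$$\big(\|\hat\Sigma^*-\Sigma\|_F^2-\|\Sigma^\circ-\Sigma\|_F^2\big)_+\to0\quad\text{in probability}.$$

This variable is at most $(2\|S\|_F+\|\Sigma\|_F)^2$. The bound is uniformly integrable, because $\|S\|_F^2$ is a nonnegative polynomial of degree four in normal variables with bounded mean. The first assertion follows.

Every sequence in $\mathcal S_p(v,T)$ has a subsequence satisfying C2. Hence $\limsup_n\mathcal R_p(v,T)\le\beta_*$ for each $T$, and Proposition 3.1 gives the second assertion. $\square$

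### A.6 Proofs of Propositions 3.3 and 3.4

We use the following case of Theorem 4.1 of LeJeune et al. (2024). Let $K$ be a nonrandom matrix with spectrum in a fixed compact subset of $(0,\infty)$. Let $\Pi$ be a uniformly distributed projection of rank $m$, where $m/n\to\pi\in(0,1)$. Then, for nonrandom $B$ of bounded norm,

$$\operatorname{tr}\big[B\{(\Pi K\Pi)^+-(K+\nu I)^{-1}\}\big]/n\to0\tag{A.18}$$

almost surely, where $\nu>0$ solves $\operatorname{tr}K(K+\nu I)^{-1}=m$.

For Proposition 3.3 we have $J=2$. Write $H=H_1$, $K=K_2$ and $M=M_2$. Up to $o(1)$ in norm, $K=\kappa H+w(I-H)$, and $A_1/n\to(1-h)/h$. By rotation invariance we may fix $H$ and take $\Pi_2$ uniformly distributed. In the limit, $\nu$ solves

$$\frac{h\kappa}{\kappa+\nu}+\frac{(1-h)w}{w+\nu}=\pi.\tag{A.19}$$

Since $\Gamma_1$ is proportional to $H$, the coefficient of $H$ in $\Lambda$ can always be split so that (2.3) holds. It suffices to find matrices (2.2) satisfying (2.1) in the limit. For these, $\ell_1(L)\to1$.

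For block $(1,1)$ take $L=H$. For block $(1,2)$ take $L=(\kappa+\nu)HM$ and use (A.18). Together with (A.3), this gives

$$V_{11}=\sigma_1^2,\qquad V_{12}=\sigma_1(\kappa+\nu)-\sigma_1v_{12}(1-h)/h=\sigma_1(\sigma_2+\nu).$$

For block $(2,2)$ take $\Lambda=(K+\nu I)^2-\nu^2I/(1-\pi)$. Apply (A.18) to $K+x\Lambda$ and differentiate at $x=0$. This is permitted because the second derivatives are uniformly bounded near zero.

The equation for $\nu$ is equivalent to $\nu\operatorname{tr}(K+\nu I)^{-1}/n=1-\pi$. Its derivative is

$$\nu'(1-\pi)/\nu=\nu\operatorname{tr}\{(\Lambda+\nu'I)(K+\nu I)^{-2}\}/n,$$

with solution $\nu'=\nu^2/(1-\pi)$. Thus $(\Lambda+\nu'I)(K+\nu I)^{-2}=I$, and $\operatorname{tr}B(M\Lambda M-I)/n\to0$ for $B=I$ and $B=H$. So (2.1) holds in the limit, and

$$V_{22}=\lim\operatorname{tr}\Lambda/n-v_{12}^2(1-h)/h=\sigma_2^2+2\sigma_2\nu-\frac{\pi\nu^2}{1-\pi}.$$

Substituting $\nu=e(1-\pi)/\pi$ turns (A.19) into (3.3), and turns $c(V_{11}+2V_{12}+V_{22})$ into the stated formula. The left side of (3.3) minus the right side is a concave quadratic, positive at $0$ and $w$ and negative at $\sigma_2$. Its unique positive root therefore lies in $(w,\sigma_2)$. This gives $\beta_*<\beta_2$.

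If $r_1<1$, then (A.19) and $\kappa/(\kappa+\nu)<1$ give $e<e_1:=w/(1-r_1)$. When $e_1\le\sigma$, we have $(\sigma-e)^2>(\sigma-e_1)^2$. When $e_1>\sigma$,

$$(\sigma-e_1)^2\le(e_1-w)^2=\frac{r_1^2w^2}{(1-r_1)^2}<\frac{2r_1^2(1-h)w^2}{(1-r_1)^3},$$

so the expression in braces in $\beta_1$ is negative. In both cases $\beta_*<\beta_1$. This proves Proposition 3.3.

For Proposition 3.4, put $L_1=(n/m_b)\Pi_b$. If $h_1\ge1$, then $J=1$ and the solution of (2.1)–(2.2) is $L_1$ itself. Thus $\beta_*=\beta_{\rm ac}$.

Suppose $h_1<1$. Since $\mathrm E\Gamma_j=I$ by Lemma A.1, Lemma A.2 gives $\operatorname{tr}(\Gamma_jL_1)/n\to1$. For the minimizer $L$, (A.4) gives

$$0\le Q_{ab}(L_1-L)=Q_{ab}(L_1)-V_{ab}+o_P(1).$$

By Lemma 2.1, $\mathrm E[Q_{ab}(L_1)]\to\sigma_a\sigma_b/\pi_b$. Hence $V_{ab}\le\sigma_a\sigma_b/\pi_b$ for all $a\le b$.

The system for block $(1,2)$ involves $M_2$ only through $H_1M_2$. If $J>2$, replacing $\Gamma_2$ by $I$ changes $M_2$ only on the range of $P_2$, and $H_1P_2=0$. Hence $V_{12}$ has its two-step value

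$$V_{12}=\sigma_1\{\sigma_2+e(1-\pi_2)/\pi_2\}<\sigma_1\sigma_2/\pi_2 .$$

Therefore $\beta_*<\beta_{\rm ac}$. $\square$

## References

- Anderson, T. W. and Olkin, I. (1985). Maximum-likelihood estimation of the parameters of a multivariate normal distribution. *Linear Algebra and Its Applications*, **70**, 147–171.
- Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **57**, 103–128.
- Cai, T. T. and Zhang, A. (2016). Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. *Journal of Multivariate Analysis*, **150**, 55–74.
- Collins, B. and Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Communications in Mathematical Physics*, **264**, 773–795.
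- Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli*, **22**, 1–37.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.
- Giri, N. and Kiefer, J. (1964). Local and asymptotic minimax properties of multivariate tests. *Annals of Mathematical Statistics*, **35**, 21–35.
- Gramacy, R. B., Lee, J. H. and Silva, R. (2007). On estimating covariances between many assets with histories of highly variable length. arXiv:0710.5837.
- Hyodo, M., Shutoh, N., Seo, T. and Pavlenko, T. (2016). Estimation of the large covariance matrix with two-step monotone missing data. *Communications in Statistics – Theory and Methods*, **45**. Preprint: Hiroshima Statistical Research Group, TR13-05.
- James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, **1**, 361–379.
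- Kanda, T. and Fujikoshi, Y. (1998). Some basic properties of the MLE's for a multivariate normal distribution with monotone missing data. *American Journal of Mathematical and Management Sciences*, **18**, 161–190.
- Konno, Y. (1995). Estimation of a normal covariance matrix with incomplete data under Stein's loss. *Journal of Multivariate Analysis*, **52**, 308–324.
- Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. *Journal of Multivariate Analysis*, **88**, 365–411.
- Ledoit, O. and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *Annals of Statistics*, **40**, 1024–1060.
- LeJeune, D., Patil, P., Javadi, H., Baraniuk, R. G. and Tibshirani, R. J. (2024). Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science*, **6**, 199–225.
- Liu, J. and Palomar, D. P. (2019). Regularized robust estimation of mean and covariance matrix for incomplete data. *Signal Processing*, **165**, 278–291.
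- Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, **20**, 1029–1058.
- Rao, C. R. (1971). Estimation of variance and covariance components—MINQUE theory. *Journal of Multivariate Analysis*, **1**, 257–275.
- Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.
- Voiculescu, D. V., Dykema, K. J. and Nica, A. (1992). *Free Random Variables*. American Mathematical Society, Providence.
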